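# A Sharp Identifiability Scaling Law for Gaussian Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind linear deconvolution becomes identifiable once a prior removes the rank two null space of the lifted convolution map. Subspace, sparsity and codebook priors achieve this by discarding almost every input. We ask how little needs to be discarded. For independent standard Gaussian inputs of lengths $m\le n$, we prove that the largest probability of a conic prior on which every pair is identifiable equals
$$\exp\Big(-\frac{1+\log 2}{12}\cdot\frac{m^2\log m}{n}\Big)+o(1),$$
uniformly in $m$ as $n\to\infty$. The same formula gives the best possible probability of recovering both inputs exactly, up to scale, from one convolution. Thus exact recovery without structural assumptions is possible with probability tending to one precisely when $n\gg m^2\log m$. The proof reduces all competing factorizations to isolated exchanges of nearby roots and establishes a Poisson law for the exchanges that mislead the optimal estimator.

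## I. Introduction

We study the recovery of $x\in\mathbb R^m$ and $y\in\mathbb R^n$, up to the scaling $(sx,y/s)$, from their linear convolution $z=x\star y$. The problem usually has several solutions. For example,
$$(1,1)\star(1,5,6)=(1,2)\star(1,4,3)=(1,6,11,6).$$
Convolution is polynomial multiplication, and the two inputs can trade factors. For $m,n\ge3$, almost every pair can trade real quadratic factors.

Choudhary and Mitra [1] restore identifiability by restricting the inputs to a cone, and they study Gaussian inputs as a model of typical signals. Combining these two objects raises a question: *how much Gaussian probability can a cone retain if every pair in it must be identifiable?* Since almost every pair is ambiguous, one might expect that most of the probability must be given up. We show that almost none of it need be when $n\gg m^2\log m$, and we determine the whole transition.

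### A. Contributions

1. We find the limiting probability of the best conic prior, including the constant, for all $2\le m\le n$. It agrees with the optimal probability of exact recovery (Theorem 1).
2. We prove a deterministic result: at or above the threshold, two typical pairs with the same convolution differ only by a few isolated exchanges of roots (Theorem 2).
3. We identify two kinds of misleading exchange. An exchange with a nearby root contributes the $1$ in the constant. An exchange with a root near the mirror image in the unit circle contributes the $\log2$.

### B. Related Work

The scaling laws of [1] bound the probability that an input has no competitor at all. For unconstrained Gaussian convolution with $m,n\ge3$, that probability is zero. Almost everywhere unidentifiability is studied in [2], and the description of ambiguities by partitions of roots appears in [3].

Recovery and optimal identifiability results under subspace or sparsity constraints are given in [4]–[6]. Other approaches use several guarded blocks [7] or a codebook of roots [8]. Those priors have Gaussian measure zero, whereas ours can have measure tending to one.

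A stationary Gaussian input reveals only the magnitude response of a filter [9]. The benefit of a signal much longer than the filter is emphasized in [10], in the setting of approximate estimation. The leading part of our posterior is a form of Whittle's likelihood [11].

Roots of Gaussian polynomials are studied in [12]–[14]. The factor $1/12$ is the known intensity of roots next to the unit circle [12], [14]. Linearization followed by factorial moments is also the method of [14]. We know of no earlier threshold, even in order of magnitude, for separating the roots of a product of two random polynomials.

### C. Organization, Reading Guide and Notation

Section II sets up the model, Section III states the results, and Section IV interprets them. All proofs are in the appendices. Appendix J assembles the main theorem and can be read first.

Vectors are identified with polynomials in $\zeta$. For $f$ of length $N$, we write $\dot f$ for its derivative, $f^*=\zeta^{N-1}f(1/\zeta)$ for its reversal, and $\|f\|$ for its Euclidean norm. A *Gaussian* polynomial has independent real $N(0,1)$ coefficients. An integral without limits is an average over the unit circle.

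For $\alpha\in\mathbb C$, the *folded* point $\hat\alpha$ is $\alpha$ if $|\alpha|\le1$ and $1/\bar\alpha$ otherwise. Its *depth* is $\eta(\alpha)=1-|\hat\alpha|^2$, and $\alpha_+=\max(1,|\alpha|)$. On the open unit disc $\mathbb D$, put
$$\rho(v,w)=\Big|\frac{v-w}{1-\bar vw}\Big|,\qquad\text{so that}\qquad 1-\rho(v,w)^2=\frac{\eta(v)\eta(w)}{|1-\bar vw|^2}.$$
Throughout, $n\to\infty$, logarithms are natural, and
$$\lambda=\frac{m^2\log m}{n},\qquad \ell=\log n,\qquad L=\ell^{100},\qquad S=L^{10},\qquad Q=L^{20}.$$
"Whp" means with probability $1-o(1)$. The positive constants $C,c$ may depend on any assumed bound for $\lambda$. Deterministic statements hold for large $n$, with uniform error terms.

## II. System Model

### A. Conic Priors and Universal Identifiability

Let $x,y$ be independent Gaussian polynomials of lengths $2\le m\le n$, and let $z=xy$. A *factorization* of $z$ is a real pair of these lengths with product $z$, taken modulo $(x,y)\sim(sx,y/s)$.

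**Definition 1.** A *cone* is a measurable set $\mathcal K$ of pairs of nonzero vectors that is invariant under $(x,y)\mapsto(sx,ty)$ for $s,t\ne0$. It is *universal* if it contains at most one factorization of each $z$.

Let $\mathcal K'=\{xy^T:(x,y)\in\mathcal K\}$. Universality says that $\mathcal K'-\mathcal K'$ contains no nonzero element of the rank two null space [1, Proposition 1].

Let $P_{\rm cone}(m,n)$ be the supremum of $\Pr((x,y)\in\mathcal K)$ over universal cones. Let $P_{\rm MAP}(m,n)$ be the largest probability with which a function of $z$ returns the true factorization. It is attained by maximizing the posterior probability. Conditioning on $z$ gives $P_{\rm cone}\le P_{\rm MAP}$.

### B. Root Swaps

We only consider pairs for which $z$ has nonzero end coefficients and $zz^*$ has simple roots. This holds almost surely.

Every other factorization is then obtained by a *swap*. Choose real monic divisors $a\mid x$ and $b\mid y$ of equal degree $k\ge1$, with roots $\alpha_j$ and $\beta_j$, and set
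$$x'=\nu\,\frac{xb}{a},\qquad y'=\frac{ya}{\nu b},\qquad \nu=\prod_j\frac{(\alpha_j)_+}{(\beta_j)_+}. \tag{1}$$
Write $\Delta_x=\|x'\|^2-\|x\|^2$ and $\Delta_y=\|y'\|^2-\|y\|^2$, and define
$$R(\zeta)=\prod_{j=1}^k\frac{1-\hat\alpha_j\zeta}{1-\hat\beta_j\zeta},\qquad u=\log|R|,\qquad H=\int\log\cosh u. \tag{2}$$
On the unit circle, $|y'/y|=|x/x'|=|R|$ and $\int u=0$. The reverse swap has the same $H$.

### C. The Posterior

**Proposition 1.** *Given $z$, the probability of a factorization is proportional to $W=W_0\,\kappa(\|x\|^2\|y\|^2)$, where*
$$W_0=\frac{\|y\|^{m-n}}{|\operatorname{Res}(x,y)|},\qquad \kappa(p)=\int_0^\infty s^{m-n-1}e^{-(ps^2+s^{-2})/2}\,ds. \tag{3}$$
*For a swap, the ratio of resultants $J=|\operatorname{Res}(x,y)/\operatorname{Res}(x',y')|$ is*
$$J=\prod_j\frac{|x(\beta_j)\,y(\alpha_j)|\,(\beta_j)_+^{n-m}}{|\dot x(\alpha_j)\,\dot y(\beta_j)|\,|\alpha_j-\beta_j|^2(\alpha_j)_+^{n-m}}\ \prod_{i\ne j}\frac{|\alpha_i-\alpha_j||\beta_i-\beta_j|}{|\alpha_i-\beta_j|^2}. \tag{4}$$

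*Proof:* Appendix A.

We write $W'$ and $W_0'$ for the weights after a swap.

## III. Identifiability Results

### A. The Scaling Law

**Theorem 1.** *Uniformly for $2\le m\le n$ as $n\to\infty$, both $P_{\rm cone}(m,n)$ and $P_{\rm MAP}(m,n)$ equal*
$$\exp\Big(-\frac{1+\log2}{12}\cdot\frac{m^2\log m}{n}\Big)+o(1).$$

*Proof:* Appendix J, using the results below.

### B. Estimates for the Random Model

Let $\Phi_f(w)=\sum_{p\ge1}\big(\sum_jf_jf_{j+p}\big)w^{p-1}$. A polynomial $f$ of length $N\le n$ is *tame* if:

- **(T1)** $|g^{(j)}(w)|\le\ell\min(N,1/\eta(w))^{j+1/2}$ for $g\in\{f,f^*\}$, $j\le2$ and $w\in\mathbb D$.
- **(T2)** $|\Phi_f^{(j)}(w)|\le\ell^2\sqrt N\,\eta(w)^{-j-1/2}$ for $j\le1$ and $w\in\mathbb D$, and $\big|\|f\|^2-N\big|\le\ell^2\sqrt N$.
- **(T3)** All roots have depth at least $n^{-3}$, and every $\rho$-disc of radius $1/2$ contains at most $C\ell$ folded roots.

**Lemma 1.** *A Gaussian polynomial of length $2\le N\le n$ is tame whp. Property (T1) fails with probability $O(n^{-10})$.*

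With $\eta=\eta(w)$, define
$$Y_f(w)=\eta^{1/2}f(w),\qquad Z_f(w)=\eta^{3/2}\dot f(w)-\bar wY_f(w),\qquad \xi(w)=\sqrt{\eta/n}\,\Phi_y(w).$$

**Lemma 2.** *Let $f$ be Gaussian of length $N$, and fix $r$. Let $w_1,\dots,w_r\in\mathbb D$ satisfy $N\eta(w_i)\to\infty$. Suppose that $|v-w|/\max(\eta(v),\eta(w))\to\infty$ for any two of the $2r$ points $w_i,\bar w_i$. Then the real covariance matrix of*
$$G=\big(Y_f(w_i),Z_f(w_i),Y_{f^*}(w_i),Z_{f^*}(w_i)\big)_{i\le r}$$
*tends to that of a standard complex Gaussian vector. If $f=y$ and $g$ stays bounded, then conditionally on $G=g$ the vector $(\xi(w_i))_{i\le r}$ converges in law to a standard complex Gaussian vector.*

*Proofs:* Appendix B.

We use the following terms for roots.

- A set of nonreal roots is *separated* if any two distinct points $v,w$ among their folds and the conjugates of their folds satisfy $|v-w|\ge S\max(\eta(v),\eta(w))$.
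- A root $\alpha$ of $x$ is *axial* if $|\operatorname{Im}\hat\alpha|<\ell\eta(\alpha)$.
- It is *regular* if $\eta(\alpha)\le L/m$ and $|\operatorname{Im}\hat\alpha|\ge L^{-2}$, and, in case $\eta(\alpha)\le1/m$, also $|\dot x(\alpha)|\ge L^{-2}m^{3/2}$.

Let $\mathcal A$ be the set of regular roots of $x$ in the upper half plane with depth in $[Q/n,1/(Qm)]$. For a set $\mathcal B$ of roots, put
$$\Sigma(\mathcal B)=\sum_{\alpha\in\mathcal B}\frac1{n\eta(\alpha)}.$$

**Lemma 3.**

*(a) If $\lambda=O(1)$, the roots of $x$ satisfy the following whp.*

1. *All have depth at least $\sqrt\ell/n$, and together they have $\Sigma\le\ell^2m^2/n$.*
2. *Those that are not regular have $\Sigma\le\ell L^{-2}$.*
3. *Those with depth outside $[Q^2/n,1/(Q^2m)]$ have $\Sigma\le(\log\ell)^2/\ell$.*
4. *At most $C\ell^3$ are axial, and these have depth at least $1/(m\ell)$.*

*(b) If $x$ satisfies (T1), a regular root of depth at most $1/m$ has no other root of $x$ within $1/(mL^3)$. In particular, $\mathcal A$ is separated.*

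*(c) If $\lambda\to0$, then $\Sigma(\mathcal A)\to0$ in probability. If $\lambda\ge c$ and $m\le n^{0.6}$, then in probability*
$$\Sigma(\mathcal A)\sim\frac{m^2\log(n/m)}{12n}.$$

*Proof:* Appendix C.

### C. Deterministic Instance Identifiability

For a root $\alpha$ of $x$ and a root $\beta$ of $y$, put $\delta=\hat\beta-\hat\alpha$. The pair is *$\Lambda$-close* if both depths are at least $1/n$ and
$$|\delta|\le\Lambda\sqrt{\min(\eta(\alpha),\eta(\beta))/n}.$$
*Close* means $L$-close. The depths of a close pair differ by a factor of at most $3L$. A pair is *central* if both depths lie in $[Q/n,1/(Qm)]$. Define
$$D(\alpha,\beta)=\frac{\|y\|^2|\delta|^2+2\operatorname{Re}\big[\delta\,(1-\overline{\hat\alpha}\hat\beta)\,\Phi_y(\hat\beta)\big]}{\eta(\beta)}. \tag{5}$$

**Lemma 4.** *Let $x,y$ be tame. Consider a swap made of $k\le2L$ pairs $(\alpha_j,\beta_j)$ that are $\Lambda$-close, where $\Lambda\le L$ and the $\alpha_j$ are separated. Then*
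$$\Delta_y=\sum_jD(\alpha_j,\beta_j)+o(1),\qquad|\Delta_y|\le CL^4\Lambda.$$
*If also $m\le n^{0.6}$ or $\Lambda\le n^{-0.02}$, then both $\log(W'/W)$ and $\log(W_0'/W_0)$ equal $\log J-\Delta_y/2+o(1)$.*

*Proof:* Appendix D.

For a root $\alpha$ of $x$, let
$$q(\alpha)=n\eta(\alpha)\,|Y_y(\hat\alpha)Y_{y^*}(\hat\alpha)|^2.$$
Call $\alpha$ a *suspect* if $q(\alpha)\le L$.

**Definition 2.** A pair $(x,y)$ is *good* if:

- **(G1)** Both polynomials are tame, and all roots of $x$ have depth at least $\sqrt\ell/n$.
- **(G2)** Every swap with $\Delta_y\le0$ and all $\eta(\beta_j)\ge1/n$ satisfies $nH\le51k\ell$.
- **(G3)** At most $\ell^{19}$ roots have $q\le\ell^{16}$. The suspects are regular and separated.
- **(G4)** $D(\alpha,\beta)\ge1$ for every close, noncentral pair with $\alpha$ a suspect and $\eta(\beta)\ge\sqrt\ell/n$.

**Theorem 2.** *Let $(x,y)$ be good. Suppose that a swap produces $(x',y')$, and that $(sx',ty')$ is good for some $s,t\ne0$. Then the swap consists of at most $L$ close pairs $(\alpha,\beta)$ with $\alpha\in\mathcal A$, together with their conjugates.*

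*Proof:* Appendix E.

### D. Random Instance Identifiability

**Lemma 5.** *If $\lambda=O(1)$, then $(x,y)$ is good whp.*

*Proof:* Appendix F.

For $\alpha\in\mathcal A$, let $f=y$ if $|\alpha|<1$ and $f=y^*$ otherwise. Write $Y,Z,Y^*,Z^*,\xi$ for the values of $Y_f,Z_f,Y_{f^*},Z_{f^*},\xi$ at $\hat\alpha$. With $\eta=\eta(\alpha)$, put $T=\sqrt{n\eta}\,Y/Z$ and $T^*=\sqrt{n\eta}\,Y^*/Z^*$. The two *gains* of $\alpha$ are
$$\Gamma=2\operatorname{Re}(T\xi)-|T|^2,\qquad \Gamma^*=2\operatorname{Re}(T^*\xi)-|T^*|^2+\log\frac{|Y|^2}{|Z^*|^2}. \tag{6}$$
We associate $\Gamma$ with roots $\beta$ on the same side of the unit circle as $\alpha$, and $\Gamma^*$ with roots on the opposite side. Call $\alpha$ *nondegenerate* if $\min(|Y|,|Y^*|)\ge1/(\ell\sqrt{n\eta})$.

**Lemma 6.** *Let $m\le n^{0.6}$ and let $x,y$ be tame.*

*(a) Consider a swap of the form described in Theorem 2, with every $\alpha$ nondegenerate. Both $\log(W'/W)$ and $\log(W_0'/W_0)$ equal the sum of the associated gains, one for each $\alpha\in\mathcal A$ exchanged, plus $o(1)$.*

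*(b) If a nondegenerate $\alpha\in\mathcal A$ has a positive gain, then $y$ has a root close to $\alpha$ on the associated side.*

*Proof:* Appendix G.

**Lemma 7.** *There is a continuous positive function $\gamma$ on $\mathbb R$, with $\gamma(0)=1+\log2$, for which the following holds. Fix a tame $x$ and a set $\mathcal B\subseteq\mathcal A$ with $\Sigma(\mathcal B)=O(1)$. Then all roots in $\mathcal B$ are nondegenerate whp, and for each fixed $s$,*
$$\Pr(\text{all gains of roots in }\mathcal B\text{ are at most }s\mid x)=e^{-\gamma(s)\Sigma(\mathcal B)}+o(1).$$

*Proof:* Appendix H.

**Lemma 8.** *If $n^{0.6}\le m\le n$, then $P_{\rm MAP}\to0$.*

*Proof:* Appendix I.

## IV. Discussion

### A. The Origin of the Threshold

The following picture summarizes the proof. The power spectrum of $z$ locates a folded root of $x$ of depth $\eta\ll1/m$ to within about $\sqrt{\eta/n}$. Roots of $y$ have density about $\eta^{-2}$ there, so one of them interferes with probability of order $1/(n\eta)$.

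About $m^2\,d\eta/12$ conjugate pairs of roots of $x$ have depth in $d\eta$. Every scale between $1/n$ and $1/m$ therefore contributes equally. At the threshold, $\log(n/m)\sim\log m$.

### B. Why Phase Can Be Recovered

The power spectrum cannot distinguish $\alpha$ from $1/\bar\alpha$, which is the classical obstruction for Gaussian inputs. A complete linear convolution, however, has the roots of $x$ among its own. Typically only one of the two locations is occupied by a root of $z$, and this decides the phase.

### C. Scope

The observation is noiseless and the lengths are known. The cone constructed here couples $x$ and $y$, and we claim no efficient algorithm for it. The error in Theorem 1 is additive, so the theorem does not give the decay rate of the failure probability when $\lambda\to0$.

## V. Conclusions

For $m,n\ge3$, almost every Gaussian pair has competing factorizations. When $n\gg m^2\log m$, removing a cone of vanishing probability nevertheless eliminates every ambiguity. When $n\ll m^2\log m$, every estimator fails with probability tending to one. Between these regimes, the optimal success probability is governed by a Poisson number of misleading root exchanges, with mean $(1+\log2)m^2\log m/(12n)$.

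## Appendix A: Proof of Proposition 1

Write $x=sf$ and $y=th$ with $f,h$ monic. The Jacobian of $(f,h)\mapsto fh$ is the Sylvester determinant $\pm\operatorname{Res}(f,h)$. Hence, on each branch of the multiplication map,
$$dx\,dy=\frac{dz\,ds/|s|}{|s|^{n-1}|t|^{m-1}|\operatorname{Res}(f,h)|}=\frac{dz\,ds/|s|}{|\operatorname{Res}(x,y)|}.$$
Since $\operatorname{Res}(sx,y/s)=s^{n-m}\operatorname{Res}(x,y)$, integrating the Gaussian density along a scaling class gives a constant multiple of
$$|\operatorname{Res}(x,y)|^{-1}\int_0^\infty s^{m-n-1}e^{-(s^2\|x\|^2+\|y\|^2/s^2)/2}ds.$$
Rescaling $s$ by $\|y\|$ gives (3).

Next write $x=ga$ and $y=hb$. Multiplicativity of the resultant gives
$$J=\nu^{m-n}\prod_j\Big|\frac{g(\beta_j)h(\alpha_j)}{g(\alpha_j)h(\beta_j)}\Big|.$$
Substituting $g(\beta_j)=x(\beta_j)/a(\beta_j)$ and $g(\alpha_j)=\dot x(\alpha_j)/\dot a(\alpha_j)$, and likewise for $h$, gives (4). ∎

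## Appendix B: Proofs of Lemmas 1 and 2

### Standard tools

If $P$ is a polynomial of degree at most two in a Gaussian vector, then $\mathbb E\exp(c|P|/\|P\|_{L^2})\le C$ [16, Chs. 5–6].

Let $G$ be a centered linear image of that vector, of bounded dimension, whose covariance is bounded above and below. Then
$$\mathbb E\big[|P|^2\mid G=g\big]\le C(1+|g|)^4\|P\|_{L^2}^2. \tag{7}$$
Indeed, the left side is a nonnegative polynomial of degree at most four with mean $\|P\|_{L^2}^2$, and all norms on the space of such polynomials are equivalent. The exponential bound also applies under the conditional law, which is Gaussian.

We also use the Kac–Rice formula [15, Ch. 6]. The joint intensity of roots at distinct points $w_i$ of the upper half plane, subject to a condition $E$ at those points, is
$$p(0)\,\mathbb E\Big[\mathbf 1_E\prod_i|\dot f(w_i)|^2\ \Big|\ f(w_i)=0\text{ for all }i\Big],$$
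where $p$ is the density of $(f(w_i))_i$. Real roots have intensity at most $\pi^{-1}(\mathbb E\dot f^2/\mathbb Ef^2)^{1/2}$.

For $f$ Gaussian of length $N$, the intensities in the annulus $\eta\le1/N$ satisfy
$$\text{real roots: }\le CN;\quad \text{nonreal roots: }\le CN^2;\quad \text{nonreal roots with }|\dot f|\le\epsilon N^{3/2}\text{: }\le C\epsilon N^2. \tag{8}$$
To see this, by reversal take $w=|w|e^{i\theta}\in\mathbb D$. The real case is immediate. Otherwise let $\omega=\min(1,N|\sin\theta|)$. By Cauchy–Binet, the real covariance of $f(w)$ has determinant
$$\sum_{j<k}|w|^{2j+2k}\sin^2((k-j)\theta)\ge cN^2\omega^2.$$
On $\{f(w)=0\}$ we may subtract $(f(w)-f(\bar w))/(w-\bar w)$ from $\dot f(w)$. The conditional second moment of $\dot f(w)$ is therefore at most $CN^3\omega^2$. Both nonreal bounds follow, the second because $\min(\epsilon,\omega)^2/\omega\le\epsilon$.

### Proof of Lemma 1

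The variance of $f^{(j)}(w)$ is at most $C\min(N,1/\eta)^{2j+1}$. The coefficients of $\Phi_f$ are centered and uncorrelated, with variances $N-p$. Hence $\mathbb E|\Phi_f^{(j)}(w)|^2\le CN\eta^{-2j-1}$.

Apply Gaussian and exponential tail bounds to these variables on a net of mesh $n^{-20}$, and to $\|f\|^2-N$. When all coefficients of $f$ are at most $n$ in modulus, the Lipschitz constants are at most $n^7$. This proves (T1) and (T2) with failure probability $O(n^{-10})$.

By (8), whp no root has depth below $n^{-3}$. Also whp $|f|,|f^*|\ge n^{-60}$ on the net, while $|ff^*|\le n^2$ on $\mathbb D$. Dividing $ff^*$ by its Blaschke product gives $\prod_v\rho(w,v)\ge n^{-122}$ at each net point $w$, where $v$ runs over the folded roots. So at most $C\ell$ of them have $\rho(w,v)\le3/4$. This gives (T3). ∎

We record two consequences of (T3). Divide each dyadic layer $\eta\asymp s$ into *boxes* of angular width $s$. Each box holds $O(\ell)$ folded roots, and there are $O(\ell)$ occupied layers. In the $j$th box from $\arg w$ we have $|1-\bar vw|\ge c(1+|j|)s$. Summing over boxes and layers gives
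$$\sum_v\frac{\eta(v)^2}{|\zeta-v|^2}\le C\ell^2\quad(|\zeta|=1),\qquad \sum_{v:\,\eta(v)\ge\eta(w)}\big(1-\rho(v,w)^2\big)^{3/4}\le C\ell. \tag{9}$$

### Proof of Lemma 2

For $N=\infty$, the coefficient sequences of $Y_f(w)$ and $Z_f(w)$ are orthonormal, as one checks by differentiating the kernel $(1-v\bar w)^{-1}$. Their inner products at different points $v,w$ are
$$O\big(\sqrt{\eta(v)\eta(w)}/|1-v\bar w|\big)=o(1).$$
Since $N\eta\to\infty$, they have $o(1)$ mass on indices above $N/2$. So truncation has no limiting effect, and the reversed sequences are asymptotically orthogonal to the original ones. Including the conjugate points gives the claim about $G$.

Similarly,
$$\mathbb E\,\xi(v)\overline{\xi(w)}=\frac{\sqrt{\eta(v)\eta(w)}}{1-v\bar w}+o(1).$$
Moreover $\xi(w)=y^TAy$, where $A$ is symmetric and traceless with operator norm at most $2/\sqrt{n\eta}\to0$. Diagonalizing any real linear combination of real and imaginary parts, and applying Lindeberg's theorem, gives the unconditional limit.

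Let $\Pi$ project onto the $8r$-dimensional space that determines $G$. Given $G=g$, we can realize $y$ as $y_0+v$, with $y_0$ standard Gaussian, $v$ in the range of $\Pi$, and $|v|$ bounded in probability. Since $\mathbb E|\Pi Ay_0|^2\le8r\|A\|^2$, the difference $2v^TAy_0+v^TAv$ tends to zero in probability. ∎

## Appendix C: Proof of Lemma 3

**(a)** The hypothesis implies $m^2\ell\le Cn$. By (8), the expected number of roots of depth below $\sqrt\ell/n$ is $O(\ell^{-1/2})$.

Each dyadic layer of depth at most $1/m$ contributes $O(m^2/n)$ to $\mathbb E\Sigma$. All deeper roots together contribute at most $m^2/n$. Markov's inequality proves item 1. It also proves item 3, which involves only $O(\log\ell)$ such layers.

For item 2, the box count bounds the contribution of depths above $L/m$ by $C\ell m^2/(L^2n)$. The other irregular roots contribute $O(\ell(m^2L^{-2}+m)/n)$. This holds in expectation by (8) for depths in $[1/n,1/m]$, and by the box count for greater depths. The total is $O(L^{-2})$, and Markov's inequality applies.

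For item 4, axial roots occupy $O(\ell)$ boxes per layer. The expected number with depth below $s=1/(m\ell)$ is at most $C(m^2\ell s^2+ms)=o(1)$.

**(b)** By (T1) and the maximum principle, $|\ddot x|\le C\ell m^{5/2}$ on $|\zeta|\le1+2/m$. Taylor's formula gives the isolation. Folding moves a root in $\mathcal A$ by $O(1/(Qm))$, so $\mathcal A$ is separated.

**(c)** By (8), $\mathbb E\Sigma(\mathcal A)\le Cm^2\ell/n$, which tends to zero when $\lambda\to0$.

Now assume $\lambda\ge c$ and $m\le n^{0.6}$. Let
$$\Omega=\{w:\ \operatorname{Im}\hat w\ge L^{-2},\ Q/n\le\eta(w)\le1/(Qm)\}.$$
Geometric sums show that, uniformly on $\Omega$, the vector $(m^{-1/2}x(w),\,m^{-3/2}w\dot x(w))$ tends to a circular Gaussian vector with covariance
$$\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}.$$
The cross-covariances at points at least $\ell/m$ apart are $O(1/\ell)$.

The conditional variance of the second coordinate is $1/12$. By Kac–Rice, $\mathcal A$ has intensity $(1+o(1))m^2/(12\pi)$, and its two-point intensity factorizes asymptotically at distances at least $\ell/m$. Counting both sides of the circle, $\int_\Omega d\mathrm{Area}/\eta\sim\pi\log(n/m)$. This gives the stated expression for the mean, which is bounded away from zero.

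Restricting to (T1) changes the mean by $o(1)$. On (T1), part (b) shows that each root in $\mathcal A$ has at most $C\ell^2L^6$ neighbors in $\mathcal A$ within $\ell/m$. Such pairs, including the diagonal, contribute at most $C\ell^2L^6\,\Sigma(\mathcal A)/Q$ to $\Sigma(\mathcal A)^2$. The second moment is therefore asymptotic to the square of the mean, and Chebyshev's inequality finishes the proof. ∎

## Appendix D: Proof of Lemma 4

Omit hats in this paragraph and the next. Partial fractions give
$$R(\zeta)=1+\sum_j\frac{e_j\zeta}{1-\beta_j\zeta},\qquad e_j=\delta_j\prod_{i\ne j}\frac{\beta_j-\alpha_i}{\beta_j-\beta_i}.$$
The Taylor coefficients of $R$ are real. So the Fourier coefficient of $|R|^2$ at $p\ge1$ is $\sum_je_j\beta_j^{p-1}R(\beta_j)$, and
$$\Delta_y=\|y\|^2\sum_{i,j}\frac{e_j\bar e_i}{1-\beta_j\bar\beta_i}+2\sum_je_jR(\beta_j)\Phi_y(\beta_j). \tag{10}$$

Separation and the bound $|\delta_j|\le L\eta(\alpha_j)$ give
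$$e_j=\delta_j\big(1+O(L^2/S)\big),\qquad R(\beta_j)=\frac{1-\bar\alpha_j\beta_j}{\eta(\beta_j)}\big(1+O(L^2/S)\big)=O(L).$$
Each term with $i\ne j$ in (10) is $O(L^2/S)$. Each remaining term is $O(L^3)$ by (T2). Thus $\Delta_y=\sum_jD(\alpha_j,\beta_j)+O(L^6/S)$. Bounding the terms of (10) directly, and doing the same for $x$ and $1/R$, gives
$$|\Delta_y|\le CL^4\Lambda,\qquad|\Delta_x|\le CL^4\Lambda\sqrt{m/n}.$$

It remains to control $\kappa$. The number $\sigma=-2(\log\kappa)'(p)$ is the mean of $s^2$ under the density proportional to the integrand in (3). Integration by parts gives $\mathbb E[ps^4+(n-m-2)s^2]=1$, so
$$p\sigma^2+(n-m-2)\sigma\le1.$$
Hence $\sigma\le C/n$ if $m\le n/2$ or $p\ge n^2/4$. Under either extra hypothesis of the lemma, this covers all $p$ between $\|x\|^2\|y\|^2$ and $\|x'\|^2\|y'\|^2$. By (3) and (T2), both logarithmic ratios equal
$$\log J-\frac{\Delta_y}2+O\Big(|\Delta_x|+\Big(\frac mn+\frac{\ell^2}{\sqrt n}\Big)|\Delta_y|\Big),$$
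and the error is $o(1)$. ∎

## Appendix E: Proof of Theorem 2

Either the swap or its reverse does not increase the norm of the second factor. All exchanged roots have depth at least $\sqrt\ell/n$, by (G1) for the two pairs. So (G2) for one of the pairs gives
$$nH\le51k\ell.$$

**Step 1: an upper bound for a Blaschke product.** Let $B_a$ and $B_b$ be the products of $(\zeta-v)/(1-\bar v\zeta)$ over the folded roots $v$ of $a$ and of $b$. On the circle, $B_aR^2=B_b|R|^2$. The analytic function $F=B_b-B_aR^2$ therefore has boundary modulus $|1-e^{2u}|$. Also $F(\hat\alpha)=B_b(\hat\alpha)$ at each root $\alpha$ of $a$.

The function $\log(1+|F|^2)$ is subharmonic, and $\log(1+(1-e^{2u})^2)\le C\log\cosh u$. The Poisson inequality gives
$$\prod_j\rho(\hat\alpha,\hat\beta_j)^2\le\frac{Ch_\alpha}{\eta(\alpha)},\qquad h_\alpha=\int\frac{\eta(\alpha)^2}{|\zeta-\hat\alpha|^2}\log\cosh u. \tag{11}$$
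Here $h_\alpha\le4H$, and $\sum_\alpha h_\alpha\le C\ell^2H$ by (9).

**Step 2: a lower bound.** Let $0<\tau\le1/2$ and $r^2=1-\tau$. On the circle $\rho(w,\hat\alpha)=r$ we have $\eta(w)\ge\tau\eta(\alpha)/4$. Jensen's formula for $yy^*$, together with (T1), gives
$$\sum_j\log^+\frac r{\rho(\hat\alpha,\hat\beta_j)}\le\log\frac{4\ell^2}{\tau\,|Y_y(\hat\alpha)Y_{y^*}(\hat\alpha)|}.$$
Also $\log(1/\rho)\le\log^+(r/\rho)+\min(\tau,1-\rho^2)$. Combining these with (11),
$$q(\alpha)\le C\ell^4\tau^{-2}e^{2U_\alpha}\,nh_\alpha,\qquad U_\alpha=\sum_j\min\big(\tau,1-\rho(\hat\alpha,\hat\beta_j)^2\big). \tag{12}$$

**Step 3: only a few roots are exchanged, and they are suspects.** Take $\tau=\ell^{-4}$ and use $\min(\tau,t)\le\tau^{1/4}t^{3/4}$. In $\sum_\alpha U_\alpha$, group the pairs $(\alpha,\beta_j)$ by their member of smaller depth. The second bound in (9) gives
$$\sum_\alpha U_\alpha\le C\tau^{1/4}k\ell=Ck.$$
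So at least half of the roots of $a$ satisfy both $U_\alpha\le C$ and $nh_\alpha\le C\ell^3$. For these, (12) gives $q\le C\ell^{15}$. By (G3),
$$k\le2\ell^{19},\qquad nH\le C\ell^{20}.$$

Now take $\tau=1/(2k)$ in (12). Every root of $a$ has $q\le C\ell^{62}\le L$, so it is a suspect. By symmetry, every root of $b$ is a suspect of the other good pair. Thus each of the two sets of roots is separated.

**Step 4: matching.** Let $r=1-L/n$ and apply (11) to $R(r\zeta)$. This replaces every folded root $v$ by $rv$. It does not increase $H$, because $\log|R|$ is harmonic and $\log\cosh$ is convex. Since $L/n\le\eta(rv)\le3L\eta(v)$,
$$\prod_j\rho(r\hat\alpha,r\hat\beta_j)^2\le CH/\eta(r\hat\alpha)=o(1).$$

Distinct points $r\hat\beta_j$ satisfy $1-\rho^2\le C(L/S)^2$. The hyperbolic triangle inequality gives
$$1-\rho(v,v')^2\ge\tfrac14\big(1-\rho(v,w)^2\big)\big(1-\rho(w,v')^2\big).$$
So all factors in the product, with at most one exception, exceed $1-CL/S$. Since $kL/S\to0$, some $\beta_j$ satisfies $\rho(r\hat\alpha,r\hat\beta_j)^2\le CH/\eta(r\hat\alpha)$. The two dilated points then have comparable depths, and
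$$|\hat\alpha-\hat\beta_j|^2\le CLH\min(\eta(\alpha),\eta(\beta_j)).$$
This pair is close. By separation, closeness defines a bijection between the roots of $a$ and those of $b$, and it commutes with conjugation.

**Step 5: every pair is central.** Suppose that $(\alpha,\beta)$ is not. Let $y''$ result from performing all the exchanges except this one and its conjugate. Lemma 4 and (G4) give
$$\|y'\|^2-\|y''\|^2=2D(\alpha,\beta)+o(1)>0.$$
But $y''$ also results from $y'$ by reversing just this exchange and its conjugate. Lemma 4 and (G4) for the other good pair give $\|ty''\|>\|ty'\|$, a contradiction.

Since suspects are regular, every root of $a$ lies in $\mathcal A$ or its conjugate. ∎

## Appendix F: Proof of Lemma 5

Property (G1) follows from Lemmas 1 and 3. We may assume the conclusions of Lemma 3(a).

### Property (G2)

Fix $x$ and a real function $R$ of the form (2). Let $\mathsf T(\phi)$ be the $n\times n$ Toeplitz matrix with symbol $\phi>0$. Szegő's inequality states that $\log\det\mathsf T(\phi)\ge n\int\log\phi$. It follows by applying Jensen's inequality to each vector of an orthonormal eigenbasis. Since $\int u=0$,
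$$\mathbb E\exp\Big(-\frac14\int|y|^2(|R|^2-1)\Big)=\det\mathsf T\Big(\frac{1+|R|^2}2\Big)^{-1/2}\le e^{-nH/2}.$$
Hence $\int|y|^2(|R|^2-1)\le1$ has probability at most $2e^{-nH/2}$.

Given a swap as in (G2), round the coordinates of each $\hat\beta_j$ toward zero on the grid of mesh $n^{-10}$. This preserves conjugation symmetry and changes $u$ uniformly by $O(n^{-8})$. For tame $y$, the rounded function satisfies $\int|y|^2(|R|^2-1)\le1$.

There are at most $n^{22k}$ choices of $a$ and of the rounded points. A union bound over these and over $k$ shows that whp none of them with $nH\ge50k\ell$ satisfies this inequality. This proves (G2).

### Property (G3)

Given $x$, Lemma 2 shows that for a nonaxial root and $t\ge1$,
$$\Pr(q(\alpha)\le t\mid x)\le\frac{C\ell t}{n\eta(\alpha)}. \tag{13}$$
Whp every axial root has $|Y_y|,|Y_{y^*}|\ge\ell^{-4}$. It then has $q\ge n/(m\ell^{17})>L$ and is not a suspect.

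Summing (13) with Lemma 3(a) shows that whp at most $\ell^{19}$ roots have $q\le\ell^{16}$, and that all suspects are regular. If $m\le n^{0.49}$, whp there are no suspects at all. It remains to prove separation when $n^{0.49}\le m\le\sqrt n$.

*A conditional variance bound.* Let $f$ be Gaussian of length at least $m$. Let $w\in\mathbb D$ satisfy $\eta(w)\le L/m$ and $\operatorname{Im}w\ge L^{-2}$, and let $d\le|v_i-w|\le S^2/m$ for $i=1,2$. Then
$$\operatorname{Var}\big(f(w)\mid f(v_1),f(v_2)\big)\ge n^{-o(1)}m(md)^4. \tag{14}$$
To prove this, put $N=\lfloor m/S^3\rfloor$ and
$$p(\zeta)=\Big(\sum_{j<N}\bar w^j\zeta^j\Big)\prod_{i=1}^2(\zeta-\bar v_i)(\zeta^N-v_i^N).$$
This polynomial vanishes at each $v_i$ and $\bar v_i$, so the conditional variance is at least $|p(w)|^2/\|p\|^2$. Finally, $\|p\|\le C\sqrt N$ and $|p(w)|\ge cNL^{-4}(Nd)^2$.

*Reduction.* Suppose that two regular suspects $\alpha,\alpha'$ violate separation, with $\eta(\alpha)\ge\eta(\alpha')$. They lie in the same half plane, say the upper one, and $|\hat\alpha-\hat\alpha'|\le SL/m$. By Lemma 3(b), $\eta(\alpha)\ge1/(mS^2)$.

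Call a regular root of depth at least $1/(mS^2)$ a *bulk root*. By (13), each is a suspect with conditional probability at most $n^{o(1)}/m$. Put $\theta=m^{-1/100}$. Whp each of the following two classes has at most $n^{o(1)}\theta m$ members, and hence contains no suspect.

1. *Bulk roots whose fold is within $S^2/m$ of a folded root of $x$ of depth below $\theta/m$.* By (8), there are $O(\theta m)$ roots of that depth in expectation. By (T3), each has $n^{o(1)}$ such neighbors.

2. *Bulk roots whose fold is within $\theta/m$ of another folded root of $x$.* By reversal, consider $|\alpha|<1$. Then (T1) gives $|\dot x(\alpha)|\le\ell m^{3/2}$, and also either $|\dot x(\alpha)|\le\ell\theta m^{3/2}$ or $|x^*(\alpha)|\le\ell\theta\sqrt m$. The region concerned has area $O(L/m)$, and on it the density of $x(w)$ at zero is at most $n^{o(1)}/m$. By (14) with $v_1=v_2=1/\bar w$, the second alternative has probability at most $n^{o(1)}\theta$ given $x(w)=0$. Kac–Rice now bounds the expected count for either alternative by $n^{o(1)}\theta m$.

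*The remaining pairs.* These satisfy $\eta(\alpha')\ge\theta/m$ and $|\hat\alpha-\hat\alpha'|\ge\theta/m$. By (T3) there are at most $n^{o(1)}m/\theta$ of them. If $\alpha'$ is a suspect, then
$$\min\big(|y(\hat\alpha')|,|y^*(\hat\alpha')|\big)\le(Lm\theta^{-3})^{1/4}.$$
Condition on $y(\hat\alpha)$ and $y^*(\hat\alpha)$, which determine $q(\alpha)$. Apply (14) to $y$ and to $y^*$, with $v_1=\hat\alpha$ and $v_2=1/\overline{\hat\alpha}$. The displayed event has conditional probability at most $n^{o(1)}m^{-1/4}\theta^{-3}$.

The expected number of remaining pairs of suspects is therefore at most $n^{o(1)}m^{-1/4}\theta^{-4}=o(1)$.

### Property (G4)

Fix $x$ and a nonaxial root $\alpha$ of depth $\eta$. Put $\mu=(\log\ell)^2$. On the convex window
$$\{w\in\mathbb D:\ |w-\hat\alpha|\le L\sqrt{\eta/n},\ \eta(w)\ge1/n\},$$
let $\Xi$ be the supremum of $|\xi(w)|+\eta(w)^{3/2}\big(|\dot y(w)|+|(y^*)^{(1)}(w)|\big)$.

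The window is covered by $O(L^4)$ discs of $\rho$-radius $1/4$. On each, the mean value inequality bounds the supremum by a constant times the average over the concentric disc of radius $1/2$. The exponential bound of Appendix B gives $\mathbb Ee^{c\Xi}\le CL^4$, so $\Pr(\Xi>\mu)\le L^{-4}$. By (7), this remains true conditionally on a value of $Y_y(\hat\alpha)$, or of $Y_{y^*}(\hat\alpha)$, of modulus at most one.

Let $V=\min(|Y_y(\hat\alpha)|,|Y_{y^*}(\hat\alpha)|)$. Consider first the event that $y$ is tame, has a root close to $\alpha$, and $\Xi>\mu$. Its probability is at most $C/(n\eta)$. This is immediate if $n\eta\le L^4$. Otherwise (T1) forces $V\le L^2/\sqrt{n\eta}\le1$, and the conditional bound applies.

Now suppose that $y$ is tame and $\Xi\le\mu$. Suppose also that a close $\beta$ has $\eta(\beta)\ge\sqrt\ell/n$ and $D(\alpha,\beta)<1$. With $t=|\delta|\sqrt{n/\eta(\beta)}$, formula (5) gives
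$$1>t^2/2-2\mu t\,(1+t\ell^{-1/4}).$$
Thus $t\le C\mu$ and $\eta(\beta)\sim\eta$. Integrating the derivative of $y$ or $y^*$ from $\hat\beta$ to $\hat\alpha$ gives $V\le C\mu^2/\sqrt{n\eta}$. This has probability at most $C\mu^4/(n\eta)$.

A close, noncentral pair has $\eta\notin[Q^2/n,1/(Q^2m)]$. By Lemma 3(a), the sum of these probabilities over such roots is $O(\mu^5/\ell)=o(1)$. ∎

## Appendix G: Proof of Lemma 6

Let $\alpha\in\mathcal A$ have depth $\eta$, so that $(n\eta)^{-1/2}\le L^{-10}$. For $|t|\le L$, (T1) gives
$$\sqrt n\,\eta\, f\big(\hat\alpha+t\sqrt{\eta/n}\big)=\sqrt{n\eta}\,Y+t\big(Z+\overline{\hat\alpha}\,Y\big)+O(\ell|t|^2L^{-10}). \tag{15}$$
The same holds with stars.

**(a)** Write $\hat\beta=\hat\alpha+t\sqrt{\eta/n}$. By (T2),
$$D(\alpha,\beta)=|t|^2+2\operatorname{Re}(t\xi)+O(L^{-7}).$$
If $\beta$ is on the same side as $\alpha$, then $f(\hat\beta)=0$. Formula (15) gives $\sqrt{n\eta}\,Y=-t(Z+O(\ell L^{-9}))$. Nondegeneracy forces $|Z|\ge1/(2\ell L)$. Consequently
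$$t=-T\big(1+O(L^{-7})\big),\qquad\eta^{3/2}\dot f(\hat\beta)=Z\big(1+O(L^{-7})\big).$$
The pair and its conjugate together contribute $2\operatorname{Re}(T\xi)-|T|^2+O(L^{-5})$ to $-\Delta_y/2$. If $\beta$ is on the opposite side, the same statements hold with stars.

Now evaluate (4). By separation, the product over $i\ne j$ is $1+O(L^2/S)$. By regularity and $m\eta\le1/Q$,
$$\frac{|x(\beta)|}{|\dot x(\alpha)||\alpha-\beta|}=1+O(L^{-7}).$$
We may replace the exponent $n-m$ by $n-1$ with the same relative error. Using reversal for roots outside the circle, the rest of the factor for $(\alpha,\beta)$ is, up to $1+O(L^{-7})$,
$$\frac{|f(\hat\alpha)|}{|\dot g(\hat\beta)|\,|\alpha-\beta|},$$
where $g=f$ on the same side and $g=f^*$ on the opposite side.

To the same accuracy, $|\alpha-\beta|$ equals $|\delta|$ in the first case and $\eta$ in the second. The factor is accordingly $1$ or $|Y/Z^*|$, and the conjugate pair squares it. Summing over at most $L$ pairs and applying Lemma 4 proves (a).

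**(b)** We have $|\xi|\le\ell^2$, $|Y|\le\ell$, $1/|Z|\le\ell|T|$ and $1/|Z^*|\le\ell|T^*|$. By (6), $\Gamma>0$ forces $|T|\le3\ell^2$, and $\Gamma^*>0$ forces $|T^*|\le3\ell^2$.

In the first case $|Z|\ge1/(3\ell^3)$, and the right side of (15) is $Z(T+t)+O(L^{-7})$. Rouché's theorem on $|t+T|=1$ gives a root of $f$, which yields a root of $y$ close to $\alpha$. The second case is the same with stars. ∎

## Appendix H: Proof of Lemma 7

By Lemma 3(b), Lemma 2 applies uniformly to any fixed number of distinct roots in $\mathcal B$. In particular, the probability that some root is degenerate is $O(\Sigma(\mathcal B)/\ell^2)$.

Let $E_1,E_2,E_3$ be independent exponential variables of mean one. With $t^+=\max(t,0)$, define
$$\gamma(s)=\mathbb E(E_1-s)^++\mathbb E\big[E_2\,(E_1+\log(E_3/E_2)-s)^+\big].$$
This function is positive and continuous. We claim that, for distinct $\alpha_1,\dots,\alpha_r\in\mathcal B$ with depths $\eta_i$,
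$$\Pr\big(\max(\Gamma_i,\Gamma_i^*)>s\text{ for all }i\le r\big)=(1+o(1))\prod_i\frac{\gamma(s)}{n\eta_i}. \tag{16}$$

Split the event for each $i$ into $\{\Gamma_i>s\ge\Gamma_i^*\}$ and $\{\Gamma_i^*>s\}$. Fix one choice for each $i$, and integrate over the value $g$ of the vector $G$ of Lemma 2. For the first choice substitute $Y_i=t_iZ_i/\sqrt{n\eta_i}$. For the second substitute $Y_i^*=t_iZ_i^*/\sqrt{n\eta_i}$. The Jacobian is $|Z_i|^2/(n\eta_i)$ or $|Z_i^*|^2/(n\eta_i)$.

After multiplying by $\prod_in\eta_i$, dominated convergence applies, for three reasons:

- The density of $G$ is at most $Ce^{-|g|^2/2}$.
- The event forces $|t_i|\le2|\xi_i|+(|s|+\log^+|Y_i/Z_i^*|^2)^{1/2}$.
- By (7), the conditional $p$th moment of $\xi_i$ is at most $C_p(1+|g|)^{2p}$.

Indeed, Markov's inequality with $p=2r+1$ bounds the integrand by
$$C(1+|t|)^{-p}\,e^{-|g'|^2/4}\Big(1+\sum_i\log^+\frac1{|Z_i^*|}\Big)^p,$$
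where $g'$ lists the coordinates that were not substituted. This function is integrable.

In the pointwise limit, each substituted coordinate tends to zero and contributes the density $1/\pi$. The other coordinates and the $\xi_i$ become independent standard complex Gaussians. Under the first choice $|T_i^*|\to\infty$ almost everywhere, so the restriction $\Gamma_i^*\le s$ disappears.

Finally, the set $\{t:2\operatorname{Re}(t\xi)-|t|^2>v\}$ has area $\pi(|\xi|^2-v)^+$. The two choices therefore give the two terms of $\gamma(s)$, which proves (16).

Each $1/(n\eta)$ is at most $1/Q$. So the $r$th factorial moment of the number of roots with a gain above $s$ is $(\gamma(s)\Sigma(\mathcal B))^r+o(1)$. The Bonferroni inequalities give the stated probability.

It remains to compute $\gamma(0)$. Its first term is $1$. Under the law weighted by $E_2$, the ratio $E_3/E_2$ exceeds $v$ with probability $(1+v)^{-2}$. The function $v\mapsto\mathbb E(E_1+\log v)^+$ vanishes at zero and has derivative $\min(1,1/v)$. The second term is thus
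$$\int_0^1\frac{dv}{(1+v)^2}+\int_1^\infty\frac{dv}{v(1+v)^2}=\log2.\qquad∎$$

## Appendix I: Proof of Lemma 8

We use one observation twice. Let $f$ be Gaussian, and take $K$ points for which Lemma 2 holds uniformly in pairs. Let $\tau\le\ell^{-2}$ satisfy $K\tau^2\to\infty$.

At each point, the event $\{|Y_f|\le\tau,\ |Z_f|\ge1\}$ has probability asymptotic to $\tau^2/e$, and the probabilities of pairs factorize asymptotically. By Chebyshev's inequality, whp at least $K\tau^2/3$ of these events occur. For tame $f$, Rouché's theorem then gives a root within $2\tau\eta$ of each such point, at which $|\dot f|\ge\eta^{-3/2}/2$.

First take $f=x$ and $\tau=\ell^{-2}$. Use points of depth $\eta_0=n^{-0.55}$, with arguments in $[\pi/4,3\pi/4]$ spaced $\ell\eta_0$ apart. Since $m\eta_0\to\infty$, we obtain at least $n^{0.54}$ roots $\alpha$ of $x$.

Next condition on $x$, and take $f=y$ and $\tau=n^{-1/4}$ at these roots. We obtain at least $n^{0.03}$ pairs $(\alpha,\beta)$ in $\mathbb D$ with $|\alpha-\beta|\le3n^{-1/4}\eta_0$.

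Each such pair is $n^{-0.02}$-close. For the swap made of the pair and its conjugate, Taylor's formula in (4) gives $J=1+o(1)$. Lemma 4 then gives $W'/W=1+o(1)$.

Thus whp the posterior probability of the true factorization is at most $\epsilon=2n^{-0.03}$. An estimator can be correct with probability at most $\epsilon$ by selecting a factorization of posterior probability at most $\epsilon$. Hence $P_{\rm MAP}\le\epsilon+o(1)$. ∎

## Appendix J: Proof of Theorem 1

By passing to subsequences, we may assume that $\lambda\to\lambda_0\in[0,\infty]$. By Lemma 8, we may also assume that $m\le n^{0.6}$.

Lemma 3(c) gives $\Sigma(\mathcal A)\to\lambda_0/12$ in probability. Here we use $\log(n/m)\sim\log m$ when $0<\lambda_0<\infty$, and $\log(n/m)\ge\frac23\log m$ when $\lambda_0=\infty$.

**Upper bound.** Fix $s>0$. If $x,y$ are tame and a nondegenerate root has a gain above $s$, Lemma 6 produces a factorization of larger posterior probability. The MAP estimator then fails.

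If $\lambda_0<\infty$, Lemma 7 with $\mathcal B=\mathcal A$ gives
$$\limsup P_{\rm MAP}\le e^{-\gamma(s)\lambda_0/12}.$$
Let $s\downarrow0$.

If $\lambda_0=\infty$, then for any fixed $K$ we can whp choose $\mathcal B\subseteq\mathcal A$, depending only on $x$, with $K\le\Sigma(\mathcal B)\le K+1$. This gives $\limsup P_{\rm MAP}\le e^{-\gamma(s)K}$. Let $K\to\infty$.

**Lower bound.** Assume $\lambda_0<\infty$. By Lemma 5 there is a compact set of good pairs of probability $1-o(1)$. Let $\mathcal G$ be the cone it generates.

Let $\mathcal K$ consist of the pairs in $\mathcal G$ whose value of $W_0$ strictly exceeds that of every other factorization in $\mathcal G$ of the same product. Since $W_0(sx,ty)=|st|^{1-n}W_0(x,y)$, the set $\mathcal K$ is a cone. It is universal by construction.

Fix $s>0$. Suppose that $(x,y)$ lies in the compact set, that every root in $\mathcal A$ is nondegenerate, and that every gain is at most $-s$. Theorem 2 describes all competing factorizations in $\mathcal G$, and Lemma 6(a) shows that each has smaller $W_0$. Hence $(x,y)\in\mathcal K$. By Lemma 7,
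$$\liminf P_{\rm cone}\ge e^{-\gamma(-s)\lambda_0/12}.$$
Let $s\downarrow0$. Since $\gamma(0)=1+\log2$ and $P_{\rm cone}\le P_{\rm MAP}$, the theorem follows. ∎
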